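# Safety of Monotone Systems from Finite Data: Complete Certificates or, from Dimension Four, Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when finitely many recorded transitions can be turned into a proof of safety for an unknown monotone discrete-time system. The system evolves on a cube without disturbances, and its transition map is known only to be continuous and monotone. Data are *informative* if every system that explains them is safe. For unsafe sets that are the closure of their interior, the answer depends on one geometric property, which we call *box transitivity*: two safe boxes placed corner to corner span a safe box. If it holds, informativity for a box of initial states is equivalent to a finite test, and a two-sided dominance function certifies all consistent systems at once. If it fails, some informative data admit no common barrier certificate and, in dimension four or more, informativity is *undecidable*. In the latter case no class of algorithmically checkable certificates is both sound and complete. Undecidability holds for each such unsafe set separately, for instance a single interior box, and it survives a small, instance-dependent measurement error.

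**Keywords:** Safety Verification · Barrier Certificates · Monotone Systems · Data Informativity · Undecidability.

## 1 Introduction

Traffic networks, interacting populations and chemical reactions are often known to preserve the order of states even when their equations are unknown. One recorded transition of such a system bounds the successors of all states above and below it. Barrier certificates [1] can therefore be obtained from few measurements and without a model.

Existing guarantees follow two routes. The first builds an *abstraction*. Makdesi, Girard and Fribourg [2] compute the smallest set-valued map containing all monotone maps that fit the data, and reduce it to a finite-state system. Saoud et al. [3] construct pairs of abstractions that give a sufficient and a necessary condition for lower-closed specifications.

The second route builds a *certificate*. Lower-closed invariant sets are obtained from trajectories in [4, 5]. Galarza-Jimenez, Zamani and Jafarpour [6] attach dominance functions to each trajectory and combine them into barrier certificates. They prove that these functions characterize safety of a disturbance-free system when *all* trajectories from the initial set are used and the unsafe set is a union of upper- and lower-closed sets. Alavi, Zamani and Jafarpour [7] characterize safety of a given monotone system by monotone certificates when the unsafe set is upper closed.

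For finite data and arbitrary unsafe sets, the conditions in [6, 7] are only sufficient, and [6] proposes richer compositions of dominance functions as a next step. Could some richer class of certificates prove everything that finite data imply? Or is a restriction on the shape of the unsafe set unavoidable?

**Contributions.** We answer these questions for disturbance-free systems on a cube, with no known Lipschitz bound, and for unsafe sets that are the closure of their interior.

First, we identify exactly the unsafe sets for which barrier certificates prove everything that the data imply about a box of initial states. They are the box-transitive sets (Theorems 1 and 2), a class strictly larger than the one in the converse theorem of [6].

Second, and this is the main result, we show that for *every other* such unsafe set in dimension $n\ge4$ it is undecidable whether the data imply safety (Theorem 3). The obstruction thus applies to every algorithmic verification method. For a fixed unsafe set made of full-dimensional rational polytopes and $n\ge4$, the problem is either solvable in polynomial time or complete for non-halting (Corollary 1). We do not settle decidability for $n=2,3$.

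## 2 Notation and Preliminaries

For vectors, $x\le y$ and $x\ll y$ mean $x_i\le y_i$ and $x_i<y_i$, respectively, for all $i$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, and $\|\cdot\|$ is the infinity norm. The all-ones vector is $\mathbf 1$, and $x+s$ stands for $x+s\mathbf 1$ when $s$ is a scalar. A *box* is a set $[a,b]=\{x\mid a\le x\le b\}$ with $a\le b$. A set is *regular* if it is the closure of its interior in $\mathbb R^n$.

### 2.1 Monotone Systems and Recorded Data

We consider systems $\mathbf x(t+1)=f(\mathbf x(t))$ on $\mathcal X=[0,1]^n$, where $f:\mathcal X\to\mathcal X$ is *monotone*: $x\le y$ implies $f(x)\le f(y)$. The initial set $\mathcal X_0=[\underline x_0,\overline x_0]$ is a box, possibly a point. Given an unsafe set $\mathcal X_u\subseteq\mathcal X$, a set is *safe* if it is disjoint from $\mathcal X_u$. Empty maxima and minima of states are the bottom and top corners of $\mathcal X$.

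**Definition 1 (Data and Consistent Maps).** A *data set* is a finite set $D$ of transitions $(v,v^+)\in\mathcal X^2$ such that $v\le w$ implies $v^+\le w^+$ for all $(v,v^+),(w,w^+)\in D$.

1. $\mathcal F(D)$ is the set of continuous monotone maps with $f(v)=v^+$ for all $(v,v^+)\in D$.
2. For $\delta>0$, $\mathcal F_\delta(D)$ is the set of monotone maps, continuous or not, such that for each $(v,v^+)\in D$ some $v'\in\mathcal X$ satisfies $\|v'-v\|\le\delta$ and $\|f(v')-v^+\|\le\delta$.

Any finite collection of truncated trajectories gives a data set. The converse is the following standard fact.

**Lemma 1 (Interpolation).** *For every data set $D$, the set $\mathcal F(D)$ is nonempty.*

**Proof:** Let
$$f(x)=\bigvee_{(v,v^+)\in D}\max\{0,\,1-\|(v-x)\vee0\|/\eta\}\,v^+ .$$
This map is continuous and monotone. For small $\eta>0$, the coefficient of $v^+$ at a recorded state $w$ is $1$ if $v\le w$ and $0$ otherwise. Hence $f(w)=w^+$. ∎

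### 2.2 Problem Formulation

We use the notion of informativity from [8].

**Definition 2 (Informativity and Common Certificates).** Given $\mathcal X_0$ and $\mathcal X_u$,

1. $D$ is *informative* if $f^t(x)\notin\mathcal X_u$ for all $f\in\mathcal F(D)$, $x\in\mathcal X_0$ and $t\ge0$;
2. a function $\mathbb B:\mathcal X\to\mathbb R$ is a *common barrier certificate* if $\mathbb B\le0$ on $\mathcal X_0$, $\mathbb B>0$ on $\mathcal X_u$, and $\mathbb B\circ f\le\mathbb B$ for all $f\in\mathcal F(D)$.

No template or regularity is imposed on $\mathbb B$. A common barrier certificate implies informativity. Moreover, a sound method that uses only the data, continuity and monotonicity can succeed only on informative data.

**Problem 1 (Completeness).** For which $\mathcal X_u$ does every informative data set admit a common barrier certificate?

**Problem 2 (Decidability).** For which fixed $\mathcal X_u$ is there an algorithm that decides informativity from rational $D$ and $\mathcal X_0$?

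## 3 Completeness of Barrier Certificates

In this section we solve Problem 1 for regular unsafe sets.

**Definition 3 (Box Transitivity).** The set $\mathcal X_u$ is *box transitive* if, for all $a\le m\le b$ in $\mathcal X$,
$$[a,m]\text{ and }[m,b]\text{ are safe}\quad\Longrightarrow\quad[a,b]\text{ is safe}.$$

Examples on both sides are given in Section 5.

### 3.1 Two-sided Dominance Functions

Following [2], define the envelopes
$$\underline f(x)=\bigvee\{v^+\mid (v,v^+)\in D,\ v\le x\},\qquad \overline f(x)=\bigwedge\{v^+\mid (v,v^+)\in D,\ x\le v\}.$$
They are monotone, they interpolate $D$, and $\underline f\le f\le\overline f$ for all $f\in\mathcal F(D)$. Let $\underline{\mathbf x}(t)=\underline f^{\,t}(\underline x_0)$ and $\overline{\mathbf x}(t)=\overline f^{\,t}(\overline x_0)$. Adapting the dominance functions of [6], we set
$$\mathbb D(x)=\inf\Big\{\tfrac1{t+1}\ \Big|\ \underline{\mathbf x}(t)\le x\le\overline{\mathbf x}(t)\Big\},\tag{1}$$
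where the infimum of the empty set is a constant $\alpha>1$.

**Theorem 1 (Complete Certificates).** *Let $\mathcal X_u$ be closed and box transitive. For every data set $D$ and initial box $\mathcal X_0$, the following are equivalent:*

1. *$D$ is informative;*
2. *the box $[\underline{\mathbf x}(t),\overline{\mathbf x}(t)]$ is safe for all $0\le t\le(|D|+1)^{2n}$;*
3. *$\mathbb D-1$ is a common barrier certificate.*

**Proof:** See Appendix A.1. ∎

**Remark 1 (Linear Templates).** Suppose that $\mathcal X_u$ is closed and is a union of upper- and lower-closed sets. Keeping only one of the two inequalities in (1) gives the upper and lower dominance functions $\mathbb P^{\overline{\mathbf x}}$ and $\mathbb Q^{\underline{\mathbf x}}$ of [6]. If $D$ is informative and $\alpha>2$, then $\mathbb P^{\overline{\mathbf x}}+\mathbb Q^{\underline{\mathbf x}}-2$ is also a common barrier certificate. Indeed, both terms are nonincreasing under consistent maps, and every point of the zero sublevel set lies between two safe states. The linear template of [6] is therefore complete for these sets once it is applied to the envelope trajectories.

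### 3.2 Necessity of Box Transitivity

Both negative results start from the following configuration.

**Lemma 2 (Overlapping Safe Boxes).** *If $\mathcal X_u$ is regular and not box transitive, then the interior of $\mathcal X$ contains rational points*
$$a\ll\underline m\ll\overline m\ll b,\qquad a\ll u\ll b,$$
*such that $[a,\overline m]$ and $[\underline m,b]$ are safe and $u$ is interior to $\mathcal X_u$.*

**Proof:** Take safe boxes $[a',m']$ and $[m',b']$ and a point $u'\in[a',b']\cap\mathcal X_u$. For some $\varepsilon>0$, all states within distance $\varepsilon$ of the two boxes are safe. Choose a rational interior point $u$ of $\mathcal X_u$ with $\|u-u'\|<\varepsilon$. Choose rational interior points $\underline m\ll\overline m$ of $\mathcal X$ at distance less than $\varepsilon$ from $m'$. Finally, choose rational $a,b$ with
$$(a'-\varepsilon)\vee0\ll a\ll u\wedge\underline m,\qquad u\vee\overline m\ll b\ll(b'+\varepsilon)\wedge\mathbf 1 .\qquad∎$$

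**Theorem 2 (Informative Data without a Certificate).** *Let $\mathcal X_u$ be regular and not box transitive. Then, for some single initial state, there is an informative data set of $n+2$ transitions that has no common barrier certificate.*

**Proof:** Every subset of $[0,1]$ is box transitive, so $n\ge2$. Use the points of Lemma 2, and let $v^i$ be $b$ with its $i$-th coordinate lowered to $\underline m_i$. Take $\mathcal X_0=\{a\}$ and
$$D=\{(0,a),\ (v^1,\overline m),\dots,(v^n,\overline m),\ (b,b)\}.$$
For $f\in\mathcal F(D)$ we have $f(a)\ge a$, so the trajectory is nondecreasing and stays in $[a,b]$. If $\mathbf x(t)\ge\underline m$, then $\mathbf x(t+1)\in[\underline m,b]$. Otherwise $\mathbf x(t)\le v^i$ for some $i$, and $\mathbf x(t+1)\in[a,\overline m]$. Thus $D$ is informative.

The set $D\cup\{(a,\overline m)\}$ is a data set. So is $D\cup\{(\overline m,u)\}$, since $\overline m$ is incomparable with every $v^i$. By Lemma 1, a common barrier certificate would satisfy $0<\mathbb B(u)\le\mathbb B(\overline m)\le\mathbb B(a)\le0$, a contradiction. ∎

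## 4 Undecidability of Informativity

The safety proof in Theorem 2 compares the unknown trajectory with a time shift of itself. In this section we show that such comparisons are strong enough to encode any computation.

**Theorem 3 (Undecidability).** *Fix $n\ge4$ and a regular set $\mathcal X_u\subseteq[0,1]^n$ that is not box transitive. There is an algorithm that maps each Turing machine to a rational data set $D$, a rational state $x_0$ and a rational $\delta>0$ such that:*

1. *if the machine halts on the blank tape, some $f\in\mathcal F(D)$ drives $x_0$ into the interior of $\mathcal X_u$;*
2. *if it does not halt, no $f\in\mathcal F_\delta(D)$ drives $x_0$ into $\mathcal X_u$.*

**Proof:** See Appendix A.2. ∎

The idea is as follows. The data force any unsafe trajectory to pass through two phases. In the second phase, starting at some time $\theta$, it spells out an array of Wang tiles row by row. The data can check horizontally adjacent tiles, but not tiles a whole row apart, because the row length $d$ is unbounded.

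However, the data also force $x_0\le\mathbf x(\theta)$ and $x_0\le\mathbf x(\theta+d)$. Monotonicity then gives
$$\mathbf x(j)\le\mathbf x(\theta+j)\wedge\mathbf x(\theta+d+j)\qquad\text{for all }j\ge0.$$
Each state of the first phase is made to dominate the code of a vertically matching pair of tiles. These inequalities therefore enforce all vertical constraints.

**Corollary 1 (Dichotomy).** *Fix $n\ge4$ and a regular set $\mathcal X_u$.*

1. *If $\mathcal X_u$ is not box transitive, there is no algorithmic checker of finite certificates such that a rational instance is informative exactly when some certificate for it is accepted.*
2. *Let $\mathcal X_u$ be a finite union of full-dimensional rational polytopes. If it is box transitive, informativity is decidable in polynomial time. Otherwise informativity is $\Pi^0_1$-complete, and no computable function of a non-informative instance bounds the earliest time at which a consistent system can be unsafe.*

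**Proof:** By Theorem 3, a checker as in part 1 would enumerate the non-halting machines.

In part 2, the test of Theorem 1 takes polynomial time because $n$ and $\mathcal X_u$ are fixed. By Lemma 1, a consistent system can be unsafe at time $T$ exactly when there are states $\mathbf x(0)\in\mathcal X_0,\dots,\mathbf x(T)\in\mathcal X_u$ whose transitions, added to $D$, form a data set. For each $T$ this is a decidable sentence of linear real arithmetic. Hence informativity is in $\Pi^0_1$, and a computable bound on $T$ would decide it. Theorem 3 gives hardness. ∎

**Remark 2 (Scope of Theorem 3).**

1. (*Smoothness*) Given $D$, $x_0$ and $\delta$, it is equally undecidable whether all *polynomial* maps in $\mathcal F_\delta(D)$ are safe. The Bernstein polynomials of the map in part 1 are monotone self-maps of $\mathcal X$ and converge to it uniformly. For large degree they lie in $\mathcal F_\delta(D)$ and also reach $\mathcal X_u$.
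2. (*Size of the instances*) The data consist of one-step trajectories. Their number and the tolerance $\delta$ depend on the machine, and no Lipschitz bound is imposed on the consistent maps.

**Remark 3 (Comparison with the literature).**

1. (*Abstractions*) The set-valued map $x\mapsto[\underline f(x),\overline f(x)]$ of [2] is exact for one step, but over several steps it allows the consistent map to change. Under the hypotheses of Theorem 3, no computable finite abstraction removes this conservatism for all data.
2. (*Known dynamics*) Reachability is undecidable for known piecewise affine maps of the plane [9]. That result stores a tape in the digits of the state and needs exact arithmetic, which finitely many samples cannot prescribe. Our problem quantifies over all interpretations of $f$ and is closer in spirit to program schemes [10].
3. (*Borrowed devices*) Linking distant positions of a word by fresh values is familiar from automata over infinite alphabets [11], and encoding symbols by incomparable pairs $(r,-r)$ is standard. The new step is to make finitely many samples of one monotone map force the links.

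## 5 Examples

**Example 1 (Thresholds and Bands).** If $\mathcal X_u$ is a union of upper- and lower-closed sets, a box is safe exactly when its two extreme corners are safe. Such sets are box transitive. They include the unsafe sets of both case studies in [6].

A band $\{\beta_1\le c^\top x\le\beta_2\}$ with $c\ge0$ is generally not of this form. It is nevertheless box transitive, because $[a,m]$ is safe exactly when $c^\top m<\beta_1$ or $c^\top a>\beta_2$.

**Example 2 (Obstacles).** Let $n\ge2$, and let $\mathcal X_u$ be a nonempty regular set in the interior of $\mathcal X$. With $m=(1,0,\dots,0)$, the boxes $[0,m]$ and $[m,\mathbf 1]$ lie in the boundary and are safe, while $[0,\mathbf 1]$ is not safe. In particular, informativity is undecidable for $\mathcal X_u=[\frac13,\frac23]^4$.

**Example 3 (One Linear Constraint).** Let $\mathcal X_u=\{x\in\mathcal X\mid c^\top x\ge\beta\}$, where $c\ne0$ and the boundary hyperplane contains an interior point $u$ of $\mathcal X$. If $c\ge0$ or $c\le0$, Example 1 applies. Otherwise suppose $c_1>0>c_2$. With unit vectors $\mathbf e_i$ and small $\varepsilon>0$, the points
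$$a=u-\varepsilon\mathbf e_1,\qquad m=a+\varepsilon\mathbf e_2,\qquad b=u+\varepsilon\mathbf e_2$$
violate Definition 3. Thus, for $n\ge4$, a bound on the total load $x_1+x_2$ has complete certificates, whereas a bound on the imbalance $x_1-x_2$ leads to an undecidable problem.

## 6 Conclusion

For disturbance-free monotone systems on a cube with regular unsafe sets, box transitivity determines whether barrier certificates capture everything that finite data imply. From dimension four on, its failure rules out every sound and complete algorithmic verification method. Decidability remains open in dimensions two and three. It would also be useful to know what changes when a Lipschitz bound is given, or when the data come from a single trajectory.

## Appendix

### A.1 Proof of Theorem 1

For $t\ge1$, the pair $(\underline{\mathbf x}(t),\overline{\mathbf x}(t))$ takes at most $(|D|+1)^{2n}$ values, and it determines the next pair. Statement 2 is therefore equivalent to safety of the boxes for all $t\ge0$.

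*1 ⇒ 2.* Both envelope trajectories visit finitely many states. By Lemma 1 there are $g_0,g_1\in\mathcal F(D)$ that agree with $\underline f$ along $\underline{\mathbf x}$ and with $\overline f$ along $\overline{\mathbf x}$, respectively. The maps $f_0=g_0\wedge g_1$ and $f_1=g_0\vee g_1$ have the same properties, and $f_0\le f_1$. For $\lambda\in[0,1]$, the map $f_\lambda=(1-\lambda)f_0+\lambda f_1$ belongs to $\mathcal F(D)$. Fix $t$ and put
$$\gamma(\lambda)=f_\lambda^{\,t}\big((1-\lambda)\underline x_0+\lambda\overline x_0\big).$$
This is a continuous nondecreasing path from $\underline{\mathbf x}(t)$ to $\overline{\mathbf x}(t)$. It is safe by informativity, so it has positive distance from the closed set $\mathcal X_u$. For a fine partition of $[0,1]$, all boxes $[\gamma(\lambda_i),\gamma(\lambda_{i+1})]$ are then safe. Repeated use of box transitivity shows that $[\gamma(0),\gamma(1)]$ is safe.

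*2 ⇒ 3.* We have $\mathbb D\le1$ on $\mathcal X_0$ and $\mathbb D=\alpha$ on $\mathcal X_u$. Every $f\in\mathcal F(D)$ maps the $t$-th box into the next one, so $\mathbb D\circ f\le\mathbb D$.

*3 ⇒ 1.* The zero sublevel set is safe, contains $\mathcal X_0$, and is invariant under every consistent map. ∎

### A.2 Proof of Theorem 3

#### Step 1: Tilings as paths in a graph

Wang tiles are unit squares with colored sides, and adjacent tiles must agree on their common side. Consider a finite tile set with a *blank* tile $\square$ whose four sides have the same color. A *finite tiling* is a tiling of the plane in which the number of non-blank tiles is finite and positive. We use the undecidability of the finite tiling problem [12] in the following form: from a Turing machine one can compute a tile set that has a finite tiling if and only if the machine halts on the blank tape.

Introduce four *separators* $\mathsf s_0,\mathsf s_1,\#,\mathsf{fin}$. Let $\Lambda$ be the regular language of words
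$$\mathsf s_0\,\rho_0\,\mathsf s_1\,\rho_1\,\#\,\rho_2\,\#\cdots\#\,\rho_k\,\mathsf{fin}$$
such that:

- $k$ is a positive multiple of $4$;
- each $\rho_i$ is a nonempty, horizontally matching row of tiles that begins and ends with $\square$;
- $\rho_0$ and $\rho_k$ are entirely blank, and some tile of the word is not blank.

Write $\sigma\triangleleft\sigma'$ if both symbols are separators, or if both are tiles and $\sigma'$ fits on top of $\sigma$. A word $\sigma_0\cdots\sigma_M\in\Lambda$ with $\sigma_d=\mathsf s_1$ is *aligned* if $\sigma_j\triangleleft\sigma_{j+d}$ for $0\le j\le M-d$.

In an aligned word the separators occur exactly at the multiples of $d$, so the rows stack into a correctly tiled rectangle with blank border. Conversely, a suitable large rectangle around the non-blank part of a finite tiling gives an aligned word. Hence an aligned word exists if and only if the machine halts.

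We represent $\Lambda$ by a finite directed graph with labelled edges and the following properties.

- **(G1)** Each of $\mathsf s_0,\mathsf s_1,\mathsf{fin}$ labels exactly one edge, denoted by the same symbol. The words of $\Lambda$ are exactly the labels of the paths from the edge $\mathsf s_0$ to the edge $\mathsf{fin}$.
- **(G2)** Each of $\mathsf s_0,\mathsf s_1$ is the only edge leaving its tail.
- **(G3)** Each vertex has a *class* in $\mathbb Z_4$. Separator edges raise the class by one, and tile edges preserve it. The class $\operatorname{cl}(e)$ of an edge is that of its tail, and $\operatorname{cl}(\mathsf s_i)=i$.

To build the graph, start from $q_0\xrightarrow{\mathsf s_0}q_1\xrightarrow{\square}q_2\xrightarrow{\mathsf s_1}q_3$ with a loop $\square$ at $q_1$. Take a nondeterministic automaton for the factors $\rho_1\#\cdots\#\rho_k$ with one initial and one accepting state. Multiply it by a counter of separators modulo $4$, and attach it at $q_3$. The residue of $k$ fixes the class at acceptance. From that copy of the accepting state, draw the edge $\mathsf{fin}$ to a new vertex.

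#### Step 2: Encoding in the state space

Split a state into *register* $0$, consisting of coordinates $1,2$, and *register* $1$, consisting of coordinates $3,\dots,n$. Each register has at least two entries.

The *letters* are the edges of the graph and two further symbols $*_0,*_1$. An edge $e$ belongs to register $\operatorname{cl}(e)\bmod2$, and $*_i$ belongs to register $i$. Each register has at least two letters. Two letters from different registers form an *admissible pair* if at least one is a star, or if they are edges $e,e'$ with $\operatorname{cl}(e')=\operatorname{cl}(e)+1$ whose labels, in this order, satisfy $\triangleleft$.

Give the letters distinct codes $\kappa(e)=10,20,30,\dots$, so that edges with a common tail have consecutive codes. Put $R=10+\max\kappa$.

Fix the points of Lemma 2 and a rational point $o$ with $a\ll o\ll u\wedge\underline m$. These do not depend on the machine. Apply a change of coordinates $x\mapsto K(x-o)$, with a positive integer $K$ chosen so that $a,\underline m,\overline m,u,b$ and the corners of $\mathcal X$ become integer vectors and
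$$a\le-(R+1)\mathbf 1,\qquad u\wedge\underline m\ge(R+5)\mathbf 1.\tag{2}$$
From now on we use these coordinates, and we set $\delta=1/4$ in them.

For real $r$, let $z(r)=(r,-r,\dots,-r)$, of the length of the register in question. Distinct values of $r$ give incomparable vectors. Put $z_s(e)=z(\kappa(e))-s$, and define two kinds of states:

- $\langle e,e'\rangle_s$, for letters of different registers, has $z_s(e)$ and $z_s(e')$ in their registers;
- $\langle e\rangle_s^j$ has $z_s(e)$ in the register of $e$, and all entries of the other register equal $R+j$.

A state *contains* the letter $e$ if its value in the register of $e$ is at least $z_4(e)$. Larger states contain more letters. The initial state is
$$x_0=\langle\mathsf s_0,\mathsf s_1\rangle_1.$$
For a vertex $q$, let $Y(q)=\bigwedge\{\langle e\rangle_1^1\mid e\text{ leaves }q\}$. If no edge leaves $q$, set $Y(q)=(R+1)\mathbf 1$ instead. By (G2), for $i=0,1$,
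$$Y(\text{tail of }\mathsf s_i)=\langle\mathsf s_i\rangle_1^1\ge x_0.\tag{3}$$

#### Step 3: The rules

A *lower rule* $(p,y)$ requires $f(x)\ge y$ whenever $x\ge p$. We impose the following.

| Rule | $p$ | $y$ | Range |
|---|---|---|---|
| L1 | $a$ | $a$ | |
| L2 | $\langle *_0,*_1\rangle_3$ | $x_0$ | |
| L3 | $\langle *_0,*_1\rangle_2$ | $\langle\mathsf s_0\rangle_1^1$ | |
| L4 | $\langle e\rangle_4^1$ | $Y(\text{head of }e)$ | edges $e\ne\mathsf{fin}$ |
| L5 | $\langle e\rangle_4^1\vee\langle e'\rangle_4^1$ | $(R+1)\mathbf 1$ | letters $e\ne e'$ of one register |
| L6 | $\langle\mathsf{fin}\rangle_4^3\vee\langle e\rangle_4^3$ | $\underline m$ | letters $e\ne\mathsf{fin}$ of the register of $\mathsf{fin}$ |

An *upper rule* $(c,G,w)$ requires $f(x)\le w$ on its *region*
$$\{x\mid x\le c,\text{ and }x\gg g\text{ holds for no }g\in G\}.$$
We impose the following.

| Rule | $c$ | $G$ | $w$ |
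|---|---|---|---|
| U1 | $b$ | $\emptyset$ | $b$ |
| U2 | $R\mathbf 1$ | all $\langle e,e'\rangle_4$ with $\{e,e'\}$ admissible | $-R\mathbf 1$ |
| U3 | $R\mathbf 1$ | $\{\langle *_0,*_1\rangle_3\}$ | $R\mathbf 1$ |
| U4 | $(R+2)\mathbf 1$ | $\{\langle *_0,*_1\rangle_2\}$ | $(R+2)\mathbf 1$ |
| U5 | $b$ | $\{\langle\mathsf{fin}\rangle_4^3\}$ | $\overline m$ |

A *corner* of an upper rule is a point of its region each of whose coordinates equals the corresponding coordinate of $c$ or of some $g\in G$. Rounding every coordinate up to the nearest such value keeps a point in the region. The region is therefore the lower closure of its finitely many corners.

The *base points* are the points $p$ of the lower rules and the corners of the upper rules. They are integer points of $[a,b]$ and have two properties.

**(P1)** *If the point $p$ of a lower rule $(p,y)$ lies in the region of an upper rule $(c,G,w)$, then $y+1\le w$.*

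For U1 and U5 this holds because every $y$ is at most $\underline m$. The region of U4 excludes the points of L6, and all remaining $y$ are at most $(R+1)\mathbf 1$. The region of U3 contains only the points of L1 and L2. The region of U2 contains only the point of L1, because $\{*_0,*_1\}$ is admissible. The last two cases then follow from $x_0\ll R\mathbf 1$ and (2).

**(P2)** *The first entry of each register of a base point is at distance at least $2$ from every code.*

Indeed, this entry either equals $\kappa(e)-s$ with $s\in\{2,3,4\}$ or has absolute value at least $R$.

#### Step 4: From rules to data

Let $(p,y)$ range over the lower rules. Let $(p',w)$ range over the corners of the upper rules, each paired with the bound of its rule. Define the monotone maps
$$\ell(x)=\bigvee\{y+\delta\mid p-\delta\le x\},\qquad h(x)=\bigwedge\{w-\delta\mid x\le p'+\delta\}.$$
All shifted points lie in $\mathcal X$, since $a$ and $b$ are interior integer points. If $p-\delta\le p'+\delta$, then $p\le p'$ by integrality, and (P1) applies. Hence $\ell\le h$.

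Let $\mathcal H$ be the upper-closed set of states each of whose registers is at least $z_1(e)$ for some letter $e$. Let $\varphi=h$ on $\mathcal H$ and $\varphi=\ell$ elsewhere. Since $\ell\le h$, the map $\varphi$ is monotone. Our data set is
$$D=\{(v,\varphi(v))\mid v=p-\delta\text{ or }v=p'+\delta\}.$$
It is rational and computable from the machine.

Every $f\in\mathcal F_\delta(D)$ obeys all the rules. For a lower rule $(p,y)$, there is $v'$ within $\delta$ of $p-\delta$ such that
$$f(v')\ge\varphi(p-\delta)-\delta\ge\ell(p-\delta)-\delta\ge y.$$
As $v'\le p$, monotonicity gives the rule. The argument for upper rules is symmetric and uses $\varphi\le h$.

#### Step 5: An unsafe trajectory yields an aligned word

Let $f\in\mathcal F_\delta(D)$, and suppose that $\mathbf x(t)=f^t(x_0)$ enters $\mathcal X_u$. Since $x_0\in[a,\overline m]$ is safe, $\mathbf x(T+1)\in\mathcal X_u$ for some $T\ge0$.

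By L1 and U1 the trajectory stays in $[a,b]$. Both $[a,\overline m]$ and $[\underline m,b]$ are safe, so $\mathbf x(T+1)\not\le\overline m$ and $\mathbf x(T+1)\not\ge\underline m$. Rules U5 and L6 now give
$$\mathbf x(T)\ge\langle\mathsf{fin}\rangle_4^3,\quad\text{and }\mathsf{fin}\text{ is the only letter of its register contained in }\mathbf x(T).\tag{4}$$

*(a) Every state of the trajectory contains an admissible pair.* Let $\tau$ be the first time with $\mathbf x(\tau)\not\le R\mathbf 1$. By (4), $1\le\tau\le T$.

Suppose that $\mathbf x(t)$ contains no admissible pair for some $t<\tau$. Then U2 gives $\mathbf x(t+1)\le-R\mathbf 1$. Such a state contains no letter, so U2 applies forever, contradicting the definition of $\tau$. Thus (a) holds for $t<\tau$.

By U3, $\mathbf x(\tau-1)\gg\langle *_0,*_1\rangle_3$, and L2 gives $\mathbf x(\tau)\ge x_0$. Monotonicity yields $\mathbf x(t+\tau)\ge\mathbf x(t)$ for all $t$, which proves (a).

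*(b) No $\mathbf x(t)$ with $t\le T$ is at least $(R+1)\mathbf 1$.* Otherwise L5 would preserve this bound until time $T$. Then $\mathbf x(T)$ would contain every letter, contradicting (4).

*(c) If $t\le T$ and $\mathbf x(t)\ge Y(q)$, then $\mathbf x(t)\ge\langle e\rangle_4^1$ for an edge $e$ leaving $q$, and $\mathbf x(t)$ contains no other letter of the register of $e$. If $t=T$, then $e=\mathsf{fin}$.*

By (b), some edge leaves $q$. All such edges belong to one register $i$. The other register of $\mathbf x(t)$ has entries at least $R+1$, so it contains all of its letters.

By (a), $\mathbf x(t)$ contains a letter $e$ of register $i$, and hence $\mathbf x(t)\ge\langle e\rangle_4^1$. If $t<T$, this letter is unique by L5 and (b). If $t=T$, then (4) forces $i$ to be the register of $\mathsf{fin}$, and $e=\mathsf{fin}$ is unique.

It remains to show that $e$ leaves $q$. The edges leaving $q$ have consecutive codes, say from $\kappa^-$ to $\kappa^+$, and register $i$ is at least
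$$(\kappa^--1,\,-\kappa^+-1,\dots,-\kappa^+-1)\vee z_4(e).$$
If $\kappa(e)>\kappa^+$, the state also contains the letter with code $\kappa^+$. If $\kappa(e)<\kappa^-$, it also contains the letter with code $\kappa^-$. Both cases contradict uniqueness, which proves (c).

*(d) The trajectory spells a word of $\Lambda$.* Let $\theta$ be the first time with $\mathbf x(\theta)\not\le(R+2)\mathbf 1$. By (4), $1\le\theta\le T$. Rules U4 and L3 give $\mathbf x(\theta)\ge\langle\mathsf s_0\rangle_1^1=Y(q_0)$.

Apply (c) and L4 alternately until the edge $\mathsf{fin}$ appears, which happens by time $T$. We obtain a path $e_0\cdots e_M$ with $e_0=\mathsf s_0$ and $e_M=\mathsf{fin}$ such that, for each $j$,

- $\mathbf x(\theta+j)\ge Y(\text{tail of }e_j)$, and
- $e_j$ is the only letter of its register contained in $\mathbf x(\theta+j)$.

By (G1), the label of this path is in $\Lambda$.

*(e) The word is aligned.* Let $e_d=\mathsf s_1$. By (3), both $\mathbf x(\theta)$ and $\mathbf x(\theta+d)$ are at least $x_0$. Therefore
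$$\mathbf x(j)\le\mathbf x(\theta+j)\wedge\mathbf x(\theta+d+j)\qquad\text{for all }j\ge0.\tag{5}$$
Suppose that $j\le M-d$ and $\operatorname{cl}(e_{j+d})=\operatorname{cl}(e_j)+1$, as is true for $j=0$. Then $e_j$ and $e_{j+d}$ belong to different registers.

By (a) and (5), one admissible pair is contained in both $\mathbf x(\theta+j)$ and $\mathbf x(\theta+d+j)$. By the uniqueness in (d), this pair is $\{e_j,e_{j+d}\}$. Since $1\ne-1$ in $\mathbb Z_4$, admissibility says that the labels of $e_j$ and $e_{j+d}$, in this order, satisfy $\triangleleft$.

In particular, both labels are separators or neither is, so the class relation passes to $j+1$ when $j<M-d$. By induction the word is aligned, and the machine halts. This proves part 2 of the theorem.

#### Step 6: An aligned word yields an unsafe consistent system

Let the path $e_0\cdots e_M$ spell an aligned word, with $e_d=\mathsf s_1$. Any $d$ consecutive positions hold exactly one separator. Hence $\{e_j,e_{j+d}\}$ is admissible for $0\le j\le M-d$.

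Choose pairwise distinct reals $r_0,\dots,r_M$ with $|r_j-\kappa(e_j)|\le1/4$, and define the following states.

- $A_0=x_0$ and $A_{M+1}=\langle *_0,*_1\rangle_0$.
- For $1\le j\le M$, the state $A_j$ has $z(r_j)$ in the register of $e_j$. Its other register $i$ holds $z(r_{j+d})$ if $j+d\le M$, and $z_0(*_i)$ otherwise.
- For $0\le j\le M$, the state $B_j$ has $z(r_j)$ in the register of $e_j$, and all entries of its other register equal $R+4$.

We show that the transitions of the sequence
$$A_0,\ A_1,\dots,A_{M+1},\ B_0,\ B_1,\dots,B_M,\ u\tag{6}$$
together with $D$ form a data set.

*(a) The transitions in (6) are compatible with each other.* The states $A_1,\dots,A_{M+1}$ are distinct and have both registers of the form $z(r)$, so they are pairwise incomparable. They are incomparable with $A_0$ in register $0$, because $\mathsf s_0$ occurs only at position $0$. The states $B_j$ are pairwise incomparable, and none of them lies below an $A$-state.

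The only comparisons between distinct states before $u$ are thus
$$A_j\le B_{j'},\qquad j'\in\{j,\,j+d\},\quad j'\le M.$$
For $j\ge1$ this follows from the distinctness of the $r_j$. For $j=0$ it follows because $\mathsf s_0$ and $\mathsf s_1$ occur once each.

If $j'<M$, the successors satisfy $A_{j+1}\le B_{j'+1}$. If $j'=M$, they satisfy $A_{j+1}\le u$ by (2).

*(b) Every transition $(x,x^+)$ in (6) satisfies $\ell(x)\le x^+$.* We must check that $x+\delta\ge p$ implies $x^+\ge y+\delta$. Note that $x+\delta$ contains exactly one letter in each register of $x$ that is not filled with $R+4$.

- For L1, all states in (6) are at least $a+1$.
- Rules L2 and L3 require both stars, so they apply only to $A_{M+1}$. Its successor satisfies $B_0\ge\langle\mathsf s_0\rangle_1^1+\delta\ge x_0+\delta$.
- Rules L4–L6 require a register with entries at least $R+1$, so they concern only the states $B_j$. The remaining register of $B_j+\delta$ contains only $e_j$. Hence only L4 can apply, with $e=e_j$ and $j<M$. In that case $B_{j+1}\ge\langle e_{j+1}\rangle_1^1+\delta\ge Y(\text{head of }e_j)+\delta$.

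*(c) Every transition $(x,x^+)$ in (6) satisfies $x^+\le h(x)$.* We must check that $x^+\le w-\delta$ whenever $x-\delta$ lies in the region of an upper rule.

- For U1, all states in (6) are at most $b-1$.
- Rules U2–U4 do not apply to the $B_j$, which have entries $R+4$.
- Rule U2 does not apply to the $A_j$, since $A_j-\delta\gg\langle e,e'\rangle_4$ for an admissible pair.
- Rules U3 and U4 do not apply to $A_{M+1}$. The successors of the other $A_j$ are at most $(R-1)\mathbf 1$.
- Rule U5 does not apply to $B_M$, since $B_M-\delta\gg\langle\mathsf{fin}\rangle_4^3$. All other successors are at most $(R+4)\mathbf 1\le\overline m-1$.

*(d) The transitions in (6) are compatible with $D$.* Let $(x,x^+)$ be a transition in (6) and $(v,\varphi(v))\in D$. Observe that $x\in\mathcal H$.

If $x\le v$, then $v\in\mathcal H$, and (c) gives $x^+\le h(x)\le h(v)=\varphi(v)$.

Now let $v\le x$. Some register of $x$ is at most $z_0(e')+1$ for a letter $e'$. If $v$ were in $\mathcal H$, that register of $v$ would lie between $z_1(e)$ and $z_0(e')+1$ for some letter $e$. Comparing the first two entries gives $|\kappa(e)-\kappa(e')|\le2$, so $e=e'$. The first entry of that register of $v$ would then be within $1$ of $\kappa(e)$. This contradicts (P2), because $v$ is within $\delta$ of a base point. Hence $v\notin\mathcal H$, and (b) gives $\varphi(v)=\ell(v)\le\ell(x)\le x^+$.

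By (a) and (d), the transitions of (6) together with $D$ form a data set. Undoing the change of coordinates and applying Lemma 1, we obtain $f\in\mathcal F(D)$ whose trajectory from $x_0$ follows (6). It reaches the interior point $u$ of $\mathcal X_u$, which proves part 1. ∎
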